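\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\ts}{\mathsf t}
\newcommand{\se}{\mathsf s}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\Pb}{\overline\Phi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\op}{op}

\title{Conventional $t$-Tests in Functional Instrumental Variable Regression
Are Identification-Robust under Bounded Endogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

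\begin{document}
\maketitle

\begin{abstract}
We study the ordinary $t$-test for a linear functional of the slope in endogenous
functional linear regression, computed from a just-identified instrumental variable
estimator. In the Gaussian model for the sample moments, we prove that the test keeps
its level under every first stage, including a weak, singular or zero one, whenever an
index of endogeneity lies below a threshold that depends only on the nominal level.
The threshold does not depend on the number of endogenous coefficients. No pretest is
used, and the covariance of the moments need not have Kronecker structure. Under
conditional homoskedasticity the index is the multiple correlation between the
structural and first-stage errors, and the 5\% test is valid in every dimension if this
correlation is at most $1/2$. The known result covers one regressor, for which the
cutoff is computed to be $0.565$. A converse shows that a trace bound of the kind
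contained in the index is necessary. The results extend to feasible tests on growing
sieves and to an estimator that uses no dimension reduction.
\end{abstract}

\section{Introduction}
In the functional linear model
\begin{equation}\label{flm}
y_t=\langle X_t,\theta\rangle+u_t ,
\end{equation}
the curve $X_t$ is often correlated with $u_t$, for instance because it is measured
with error. Inference then rests on an instrumental variable (IV) $Z_t$ with
$\E[Z_tu_t]=0$; see \citet{FVB}, \citet{BCF} and \citet{SS25}. The asymptotic theory
for estimators of $\theta$ typically assumes that the cross-covariance operator
$C_{XZ}$ is injective and has a well-behaved spectrum.

\citet{Seo} argues that these assumptions cannot be checked and avoids them with a
functional version of the test of \citet{AR}. The null hypothesis of that test
specifies the entire slope. Most empirical questions concern a single feature
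$\langle\zeta,\theta\rangle$, such as the response of electricity demand to a given
shift of the temperature distribution. The rest of $\theta$ is then an
infinite-dimensional nuisance parameter. Since $C_{XZ}$ is compact, part of it is
weakly identified at every sample size.

One of Seo's simulations suggests another route. When the instrument is weakened, the
estimator-based test in Table~3 of that paper does not over-reject: its null rejection
rate falls below 1\%. We therefore ask whether an estimator-based test needs any
identification condition to keep its level.

For one scalar regressor and one instrument the answer is known. Some restriction is
unavoidable \citep{Dufour}, but it can be placed on endogeneity instead of instrument
strength. \citet{LMMP} and \citet{AK} find by numerical evaluation that the usual 5\%
$t$-test is valid at every instrument strength if the correlation between the
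structural and first-stage errors is below $0.565$ in absolute value. Their model has
two free parameters. With $p$ regressors, the first stage alone has $p^2$, and biases
from different coefficients can accumulate. We know of no corresponding result for
$p\ge2$.

Work on several endogenous regressors has taken other directions. \citet{SY},
\citet{SW} and \citet{LM} develop tests of instrument strength. The subvector
Anderson--Rubin test is valid under homoskedasticity \citep{GKMC} and under approximate
Kronecker structure \citep{GKM}, and general covariances are handled by projection or
two-step methods \citep{Andrews}. These results concern a fixed number of regressors.
\citet{SRR} describe the obstacles to uniform inference on functionals when the
nuisance parameter is infinite-dimensional.

We make three contributions. First, we define an index $R$ of endogeneity that allows
for heteroskedasticity and serial dependence and equals the absolute correlation when
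$p=1$. For each level $\alpha$ there is $R_\alpha>0$ such that the conventional
$t$-test has level $\alpha$ whenever $R\le R_\alpha$, for every dimension, first stage
and functional (Theorem~\ref{thm1}). Second, when endogeneity has the proportional form
implied by homoskedasticity, $R\le1/2$ suffices at the 5\% level (Theorem~\ref{thm2}).
Going from one regressor to arbitrarily many thus lowers the cutoff from $0.565$ to no
less than $0.5$. Third, for general covariances a bound on correlations alone is not
enough. A trace bound of the kind built into $R$ is necessary (Theorem~\ref{thm3}).

Section~\ref{sec2} describes the model and the index, and Section~\ref{sec3} states the
main results. Section~\ref{sec4} treats feasible tests on growing sieves.
Section~\ref{sec5} removes the sieve, and Section~\ref{sec6} concludes. The Supplement
contains the proofs.

\section{Functional linear model and the conventional $t$-ratio}\label{sec2}
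Let $\HH$ be a real separable Hilbert space. We write $|\cdot|$ for the Euclidean norm
and $\|\cdot\|_{\op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and
nuclear norms. The standard normal density and upper tail are $\phi$ and $\Pb$, and
$c_\alpha$ is defined by $2\Pb(c_\alpha)=\alpha$.

\subsection{Model formulation}
Let $(y_t,X_t,Z_t)$ be a stationary mean-zero sequence in $\RR\times\HH\times\HH$
satisfying \eqref{flm} and $\E[Z_tu_t]=0$. Fix $\zeta\ne0$. Choose orthonormal functions
$f_1,\dots,f_p$ whose span contains $\zeta$, and functions $g_1,\dots,g_p$. Put
\[
\bx_t=(\langle X_t,f_j\rangle)_{j\le p},\qquad
\bz_t=(\langle Z_t,g_j\rangle)_{j\le p},\qquad
\vartheta=(\langle\theta,f_j\rangle)_{j\le p}.
\]
We identify $\zeta$ with its coordinates, so that
$\langle\zeta,\theta\rangle=\zeta^\top\vartheta$. Define
\[
M=\frac1{\sqrt T}\sum_{t=1}^T\bz_t\bx_t^\top,\qquad \Pi=\E M,\qquad V=M-\Pi,\qquad
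U=\frac1{\sqrt T}\sum_{t=1}^T\bz_t(y_t-\bx_t^\top\vartheta).
\]
The IV estimator $\widehat\vartheta$ solves the $p$ sample moment equations. For
nonrandom $a,h\in\RR^p$ let $\se^2(a,h)=\Var\{a^\top(U-Vh)\}$. The conventional
$t$-ratio, evaluated at the true value of the functional, is
\begin{equation}\label{tratio}
\ts=\frac{\zeta^\top d}{\se(\ell,d)},\qquad
d=\widehat\vartheta-\vartheta=M^{-1}U,\qquad \ell=M^{-\top}\zeta .
\end{equation}
The denominator is the sandwich standard error, with the covariance of the moments
evaluated at $\widehat\vartheta$. We set $\ts=0$ when the ratio is undefined. Ordinary
IV regression with $p$ regressors and $p$ instruments is the case $\HH=\RR^p$.

As is usual in the study of weak instruments \citep{StSt,LMMP,AK}, we first treat the
sample moments as Gaussian with known covariance. Non-normality, covariance estimation
and truncation bias are restored in Section~\ref{sec4}.

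\begin{assumption}\label{aG}
$(U,V)$ is a centered Gaussian vector, $\Lambda=\Cov(U)$ is nonsingular, and $M=\Pi+V$,
where $\Pi$ is an arbitrary $p\times p$ matrix.
\end{assumption}

\subsection{Measuring endogeneity}
\begin{assumption}\label{aE}
For some $R\in(0,1)$ and some positive definite matrix $\Sigma$, the following hold for
all $a,h\in\RR^p$:
\begin{enumerate}[(i),nosep]
\item $\Var(a^\top Vh)\ge(a^\top\Lambda a)(h^\top\Sigma h)$;
\item $\E\big|\Sigma^{-1/2}\,\E[V^\top a\mid U]\big|^2\le R^2\,a^\top\Lambda a$;
\item the largest canonical correlation between $U$ and $V$ is at most $R$.
\end{enumerate}
\end{assumption}

We call the infimum of such $R$ the endogeneity index. Part (i) sets the unit in which
first-stage noise is measured. Part (ii) bounds, for each combination of instruments,
the part of that noise which can be predicted from $U$. The assumption does not
involve $\Pi$.

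For $p=1$ the index is $|\Corr(U,V)|$. For i.i.d.\ data with no truncation error,
$\E[u_t\mid\bz_t]=0$ and $\sigma_t^2=\E[u_t^2\mid\bz_t]$, Assumption~\ref{aE} holds if
\begin{equation}\label{prim}
\Cov(\bx_t\mid\bz_t)\succeq\sigma_t^2\Sigma
\quad\text{and}\quad
|\Sigma^{-1/2}\E[\bx_tu_t\mid\bz_t]|\le R\sigma_t^2 ;
\end{equation}
see Section~\ref{secA}. Under conditional homoskedasticity, \eqref{prim} holds with $R$
equal to the multiple correlation between $u_t$ and $\bx_t-\E[\bx_t\mid\bz_t]$.

\section{Identification robustness of the $t$-test}\label{sec3}
\subsection{General covariance structures}
\begin{theorem}\label{thm1}
Suppose that Assumptions~\ref{aG} and~\ref{aE} hold.
\begin{enumerate}[(i)]
\item For each $\alpha\in(0,1)$ there are constants $R_\alpha,\eta_\alpha>0$, depending
only on $\alpha$, such that $R\le R_\alpha$ implies
\begin{equation}\label{main}
\PP(|\ts|>c_\alpha)\le\alpha-\eta_\alpha\,
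\E\min\big\{1,\|\Sigma^{1/2}M^{-1}\Lambda^{1/2}\|_F^2\big\}
\end{equation}
for every $p$, $\Pi$ and $\zeta$.
\item For every $R<1$ and $c>0$, $\PP(|\ts|>c)\le7\{(1-R^2)c\}^{-2/3}$.
\end{enumerate}
\end{theorem}

The rejection probability tends to $\alpha$ under strong identification, so in part (i)
the size over all first stages is exactly $\alpha$. The expectation in \eqref{main}
measures the weakness of the instruments, and weakness makes the test conservative.
Part (ii) shows that at any $R<1$ a finite critical value works for all dimensions and
first stages.

To see the mechanism, let $k$ be the typical size of the norm in \eqref{main}.
Endogeneity shifts the standardized estimator by an amount of order $Rk$. For small
$k$, this costs a two-sided test an amount of order $R^2k^2$. Estimation error in all
$p$ coefficients enters the residuals and inflates their variance by an amount of
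order $k^2$, with no factor $R$. For large $k$, the standard error is inflated by a
factor of order $k$, which again dominates the shift. The dimension enters only
through $k$.

\subsection{An explicit threshold}
The value of $R_\alpha$ produced by our proof is too small for practical use. We obtain
a usable value when endogeneity has the following form.

\begin{assumption}\label{aP}
There are $\gamma\in\RR^p$ and $R\in(0,1)$ such that $\E[V\mid U]=U\gamma^\top$ and,
for all nonzero $a$ and $h$, $\Var(a^\top Vh)>0$ and
$|\Corr(a^\top U,a^\top Vh)|\le R$.
\end{assumption}

The identity $\E[V\mid U]=U\gamma^\top$ is automatic for $p=1$. For i.i.d.\ data it
holds if $\E[\bx_tu_t\mid\bz_t]=\gamma\sigma_t^2$, and in particular under
homoskedasticity. The covariance of $V$ given $U$ need not be a Kronecker product.

\begin{theorem}\label{thm2}
Suppose that Assumptions~\ref{aG} and~\ref{aP} hold. Then, for every $p$, $\Pi$
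and $\zeta$:
\begin{enumerate}[(i)]
\item if $R\le1/2$, then $\PP(|\ts|>c_{0.05})\le0.05$;
\item for every $R<1$ and $c>0$,
\[
\PP\Big(\frac{|\zeta^\top d|}{(\ell^\top\Lambda\ell)^{1/2}}>c\Big)\le2\Pb(c)
\qquad\text{and}\qquad
\PP(|\ts|>c)\le2\Pb\big(c\sqrt{1-R^2}\big).
\]
\end{enumerate}
\end{theorem}

By the scalar computations cited above, the constant $1/2$ cannot be raised beyond
about $0.565$. The first bound in (ii) says that the Wald interval built from the true
$\Lambda$ is valid however strong the endogeneity. Under Assumption~\ref{aP}, any
over-rejection therefore comes from evaluating the variance at $\widehat\vartheta$.

For an example, take i.i.d.\ data with $X_t=\mathcal X_t+e_t$ and
$u_t=\varepsilon_t-\langle e_t,\theta\rangle$, where $e_t$, $\varepsilon_t$ and
$(\mathcal X_t,Z_t)$ are independent and centered and $\theta$ lies in the sieve. By the
Cauchy--Schwarz inequality, the correlation bound in Assumption~\ref{aP} holds with
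$R^2=\Var\langle e_t,\theta\rangle/\Var(u_t)$. Part (i) then applies whenever
measurement error accounts for at most a quarter of the variance of $u_t$.

\subsection{Necessity of a trace bound}
Let $\Sigma_a=\Cov(V^\top a)$. When $\Sigma_a$ is nonsingular, put
\[
\pi(a)=\E\big|\Sigma_a^{-1/2}\,\E[V^\top a\mid U]\big|^2 .
\]
This is the sum of the squared canonical correlations between $V^\top a$ and $U$.

\begin{theorem}\label{thm3}
Under Assumption~\ref{aG}, fix any covariance of $(U,V)$ such that
$\pi(a)>2+(1+c_\alpha^2/4)^{1/2}$ for some $a$. Then $\PP(|\ts|>c_\alpha)>\alpha$ for
some nonsingular $\Pi$ and some $\zeta$.
\end{theorem}

At the 5\% level, validity under every first stage thus requires $\sup_a\pi(a)<3.41$.
Assumption~\ref{aE} implies $\sup_a\pi(a)\le R^2$. Conversely, if the two sides of
Assumption~\ref{aE}(i) differ by at most a factor $K$, then the inequality in
Assumption~\ref{aE}(ii) holds with $R^2=K\sup_a\pi(a)$. For bounded $K$, that condition
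is therefore necessary up to the value of the constant.

To see that part (iii) alone is not enough, let $U$ and $V$ each have independent
standard normal entries, and let $U_j$ be correlated only with $V_{1j}$, with
correlation $\rho\neq0$. All canonical correlations equal $|\rho|$, but
$\pi(a)=p\rho^2$ for the first coordinate vector $a$. The test fails for large $p$,
however small $\rho$ is.

\section{Feasible tests}\label{sec4}
We return to the data of Section~\ref{sec2}. Their law, $p$ and $\zeta$ may depend
on $T$. An estimator of the long-run covariance of $(\bz_ty_t,\bz_t\bx_t^\top)$ induces,
by a linear change of variables, an estimator $\widehat\Omega$ of the covariance of
$(U,\operatorname{vec}V)$. Let $\widehat\ts$ be \eqref{tratio} computed with
$\widehat\Omega$. For a kernel estimator, this is the usual $t$-ratio whose robust
standard error is formed from the IV residuals.

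We call a covariance \emph{admissible at level $\alpha$} if it satisfies
Assumption~\ref{aE} with $R\le R_\alpha$, or if $\alpha=0.05$ and it satisfies
Assumption~\ref{aP} with $R\le1/2$.

\begin{assumption}\label{aF}
There are nonsingular covariances $\Omega$, admissible at level $\alpha$ and with upper
left block $\Lambda$, such that:
\begin{enumerate}[(i),nosep]
\item $G_T=\Omega^{-1/2}(U-\E U,\operatorname{vec}V)$ can be coupled with a standard
Gaussian vector $G$ so that $|G_T-G|=o_{\PP}(p^{-2})$;
\item $\widehat\Omega\succeq(1-o_{\PP}(1))\Omega$;
\item $|\Lambda^{-1/2}\E U|\to0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm4}
Under Assumption~\ref{aF}, $\limsup_T\PP(|\widehat\ts|>c)\le\alpha$ for every
$c>c_\alpha$. For $\alpha=0.05$ this includes $c=1.96$.
\end{theorem}

Nothing is assumed about the kernel or the singular values of $C_{XZ}$. For fixed $p$,
part (i) of Assumption~\ref{aF} is a central limit theorem. For i.i.d.\ data with
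covariance $\Omega$ and standardized summands of norm $O(p)$, it follows from
\citet{Zhai} when $p^8\log^2T=o(T)$. Part (iii) is an undersmoothing condition. Let
$\theta_p$ be the projection of $\theta$ on the sieve and $C_{XX}$ the covariance
operator of $X_t$. If $\Lambda\succeq\underline\sigma^2\E[\bz_t\bz_t^\top]$, then
Bessel's inequality gives
\[
|\Lambda^{-1/2}\E U|\le
\underline\sigma^{-1}\sqrt T\,\|C_{XX}^{1/2}(\theta-\theta_p)\| ,
\]
which contains no measure of ill-posedness.

\section{Extension: no dimension reduction}\label{sec5}
Because the bounds do not depend on $p$, they survive in infinite dimensions. Let
$(U,V)$ be centered and Gaussian, with $U$ in $\HH$ and $V$ a Hilbert--Schmidt operator
on $\HH$. Let $\Pi$ be any compact operator. We observe $M=\Pi+V$ and $Y=M\theta+U$,
the Gaussian counterparts of the scaled sample cross-covariances. For $\lambda>0$,
consider the Lavrentiev estimator $\widehat\theta=(M+\lambda I)^{-1}Y$. Define
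$\ts_\lambda$ as in \eqref{tratio}, with $d=\widehat\theta-\theta$ and
$\ell=(M^*+\lambda I)^{-1}\zeta$.

\begin{theorem}\label{thm5}
Let $P_p$ be the projection on the first $p$ elements of an orthonormal basis. Suppose
that the covariance of $(P_pU,P_pVP_p)$ is admissible at level $\alpha$ for every $p$.
Then, for every $\Pi$ and $\zeta$,
\[
\PP(|\ts_\lambda|>c_\alpha)\le\alpha+\frac{\lambda}{\sqrt{2\pi}}\,
\sup_{a\ne0}\frac{\langle a,\theta\rangle}{\langle a,\Lambda a\rangle^{1/2}} .
\]
\end{theorem}

The last term is the cost of regularization bias, and it does not depend on $\Pi$.

\section{Conclusion}\label{sec6}
For just-identified estimators, a bound on endogeneity can replace all identification
conditions in inference on a linear functional of the slope. The bound need not tighten
as the dimension grows. It is a substantive assumption, which the Anderson--Rubin test
of a fully specified slope does not need.

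Three questions remain. We have no practical value of $R_\alpha$ outside
Assumption~\ref{aP}. We do not know whether the dimension-free cutoff under
Assumption~\ref{aP} equals the scalar one. Finally, our results do not cover
overidentified estimators or bases selected from the sample cross-covariance, as in
\citet{SS25}.

\appendix
\section*{Supplement}

\section{Primitive conditions for Assumption~\ref{aE}}\label{secA}
Assume \eqref{prim} and put $n_t=\Sigma^{-1/2}\E[\bx_tu_t\mid\bz_t]$, so that
$|n_t|\le R\sigma_t^2$. Here $\Lambda=\E[\sigma_t^2\bz_t\bz_t^\top]$. For any matrix
$A$, conditioning on $\bz_t$ gives
\begin{equation}\label{varA}
\Var(\bz_t^\top A\bx_t)\ge\E\big[\sigma_t^2|\Sigma^{1/2}A^\top\bz_t|^2\big].
\end{equation}
Taking $A=ah^\top$ proves (i). The left side of (ii) equals
$\|\E[(a^\top\bz_t)n_t\bz_t^\top]\Lambda^{-1/2}\|_F^2$. The coordinates of
$\sigma_t\Lambda^{-1/2}\bz_t$ are orthonormal in $L^2$. By Bessel's inequality, this
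quantity is at most
$\E[(a^\top\bz_t)^2|n_t|^2/\sigma_t^2]\le R^2a^\top\Lambda a$. Finally,
\[
|\Cov(a^\top\bz_tu_t,\bz_t^\top A\bx_t)|\le
R\,\E\big[\sigma_t^2|a^\top\bz_t|\,|\Sigma^{1/2}A^\top\bz_t|\big],
\]
and (iii) follows from the Cauchy--Schwarz inequality and \eqref{varA}.

\section{Mathematical appendix}
\subsection{Normalization}
Multiplying $U$ and $M$ on the left by $\Lambda^{-1/2}$ leaves $\ts$ unchanged, so we
take $U\sim N(0,I_p)$. Write
\[
\Gamma(U)=\E[V\mid U],\qquad W=M-\Gamma(U),\qquad B_av=\Gamma(v)^\top a .
\]
The map $\Gamma$ is linear and $W$ is independent of $U$. Conditioning on such a
statistic is the device of \citet{Moreira} and \citet{Kleibergen}. We have
\begin{equation}\label{sdec}
\se^2(a,h)=|a-B_a^\top h|^2+\Var(a^\top Wh).
\end{equation}

Under Assumption~\ref{aE} we also replace $(M,\zeta)$ by
$(M\widetilde\Sigma^{-1/2},\widetilde\Sigma^{-1/2}\zeta)$, where
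$\widetilde\Sigma=(1-R^2)\Sigma$. Again $\ts$ is unchanged. Put
$\epsilon^2=R^2/(1-R^2)$. Part (i) of the assumption becomes
$\Var(a^\top Vh)\ge(1+\epsilon^2)|a|^2|h|^2$, and hence
\begin{equation}\label{norm1}
\|B_a\|_F\le\epsilon|a|,\qquad
\Var(a^\top Wh)\ge|a|^2|h|^2,\qquad
\Cov(U\mid M)\succeq(1-R^2)I .
\end{equation}
The first bound implies, for any nonrandom $v$ and $A$,
\begin{equation}\label{norm2}
\|\Gamma(v)\|_{\op}\le\epsilon|v|,\qquad
\E\|A\Gamma(U)\|_F^2\le\epsilon^2\|A\|_F^2 .
\end{equation}

Under either Assumption~\ref{aE} or~\ref{aP}, $\Var(a^\top Wh)>0$ for nonzero $a,h$.
This makes $W$ almost surely invertible. Indeed, let $W_0$ have maximal rank in the
affine support of $W$, and suppose that $a^\top W_0=0$ and $W_0h=0$ with $a,h\neq0$.
Some direction $\Delta$ of the support has $a^\top\Delta h\ne0$. Then $W_0+\tau\Delta$
has larger rank for small $\tau\ne0$, a contradiction. So the determinant is a nonzero
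polynomial on the support. Given an invertible $W$, $\det M$ is a nonzero polynomial
in $U$, so $M$ is almost surely invertible too. We write
\[
k=\|W^{-1}\|_F,\qquad \kappa=\|M^{-1}\|_F,\qquad
D=\frac{\zeta^\top d}{|\ell|}=\frac{\ell^\top U}{|\ell|}.
\]

\subsection{Useful lemmas}
\begin{lemma}\label{lemS}
Under Assumptions~\ref{aG} and~\ref{aE}, there are $\eta_1\in(0,\alpha]$ and
$K_1<\infty$, depending only on $\alpha$, such that
\[
\PP(|\ts|>c_\alpha\mid W)\le\alpha-\eta_1\min\{k^2,1\}+K_1\epsilon^2k^2 .
\]
\end{lemma}

\begin{proof}
Write $c=c_\alpha$. All implied constants depend only on $\alpha$. Fix $W$, put
$\delta=\epsilon k$, and scale $\zeta$ so that $a=W^{-\top}\zeta$ is a unit vector.
Decompose $U=za+v$, where $z=a^\top U$ is standard normal and independent of $v$. Let
\[
N=1+\frac{|W^{-1}v|}{k}+\frac{|B_av|}{\epsilon}+\frac{\|W^{-1}\Gamma(v)\|_F}{\delta}.
\]
By \eqref{norm1} and \eqref{norm2}, each ratio is the norm of a centered Gaussian
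vector with second moment at most one. Hence $\E N^4=O(1)$.

Fix $v$ with $\delta N^2\le\eta$, where $\eta>0$ is a small constant depending only on
$\alpha$, and let $|z|\le c+1$. Put
\[
d_0=W^{-1}U,\qquad b=B_aU,\qquad E=W^{-1}\Gamma(U),\qquad Q=W^{-\top}B_a .
\]
Then $|d_0|=O(kN)$, $|b|=O(\epsilon N)$ and $\|E\|_F=O(\delta N)$. It follows that
$QU=W^{-\top}b$ and $Q^\top U=B_a^\top d_0$ are $O(\delta N)$, and that
$U^\top QU=b^\top d_0=O(\delta N^2)$.

We have the exact identities $M^{-1}=(I+E)^{-1}W^{-1}$, $\ell=a-M^{-\top}b$ and
$\zeta^\top d=z-b^\top d$. They give
\begin{align*}
d&=d_0+O(\delta N|d_0|), & \ell&=a-QU+O(\delta^2N^2),\\
\zeta^\top d&=z-U^\top QU+O(\delta^2N^3), & B_\ell^\top d&=Q^\top U+O(\delta^2N^2).
\end{align*}
Thus $n:=|\ell-B_\ell^\top d|=1-a^\top(Q+Q^\top)U+O(\delta^2N^2)$. On dividing, the
terms that mix $z$ and $v$ cancel:
\begin{equation}\label{ratio}
\zeta^\top d/n=P(z)+O(\delta^2N^3),\qquad P(z)=z+(a^\top Qa)z^2-v^\top Qv .
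\end{equation}
By \eqref{sdec} and \eqref{norm1}, for small $\eta$,
\begin{equation}\label{infl}
\se^2(\ell,d)\ge n^2+|\ell|^2|d|^2\ge n^2(1+|d_0|^2/2).
\end{equation}

Let $m=(a^\top Qa)c^2-v^\top Qv=O(\delta N^2)$. Since $|a^\top Qa|\le\delta$, we have
$1/2\le P'\le2$ on $[-c-1,c+1]$ and $P(\pm c-m)=\pm c+O(\delta^2N^2)$. By
\eqref{ratio}, there is $0\le r=O(\delta^2N^3)$ with the following property. On the
interval
\[
\mathcal I=[-c-m+r,\;c-m-r]
\]
we have $|\zeta^\top d|/n\le c$, and within distance $\tau\le1/2$ of $\mathcal I$ we
have $|\zeta^\top d|/n\le c+2\tau$. Here $\eta$ is taken so small that
$|m|+r\le\min\{c,1\}/2$.

Beyond one of the two endpoints of $\mathcal I$, we have
$z\langle W^{-1}a,W^{-1}v\rangle\ge0$ and $|z|\ge c/2$. On that side
\[
|d_0|^2\ge g:=\min\big\{1,\ c^2|W^{-1}a|^2/4+|W^{-1}v|^2\big\}.
\]
Since $(1+g/2)^{1/2}\ge1+g/5$, \eqref{infl} shows that the test accepts on $\mathcal I$
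and on an adjacent interval of length $\min\{c,1\}g/10$. The normal probability of
$\mathcal I$ is $1-\alpha-O(m^2+r)$, because the terms linear in $m$ cancel. Therefore
\[
\PP(|\ts|>c\mid W,v)\le\alpha-\eta'g+K'\delta^2N^4
\]
for constants $\eta',K'>0$. After enlarging $K'$, this holds trivially when
$\delta N^2>\eta$.

Finally, $|W^{-1}a|^2+\E|W^{-1}v|^2=k^2$ and
$\E|W^{-1}v|^4\le3(\E|W^{-1}v|^2)^2$. By the Paley--Zygmund inequality, $\E g$ is at
least a positive constant times $\min\{k^2,1\}$. Integrating over $v$ completes the
proof.
\end{proof}

\begin{lemma}\label{lemW}
Suppose that Assumptions~\ref{aG} and~\ref{aE} hold, and put $r=1/\kappa$.
\begin{enumerate}[(i),nosep]
\item Let $\psi$ be bounded, continuous and piecewise smooth on $[0,\infty)$. Suppose
that $0\le\psi(x)\le x\chi(x)$ and $|\psi'(x)|\le\chi(x)$ for a continuous function
$\chi\le1$. Then
\[
\E[\psi(r)^2D^2]\le2\,\E\psi(r)^2+16\epsilon^2\,\E\chi(r)^2 .
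\]
\item For every $\eta>0$,
$\PP(|d|\le\eta\sqrt{1-R^2}\,\kappa\mid M)\le\sqrt e\,\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $W$ and regard $r$ and $\bar\ell=\ell/|\ell|$ as functions of $U$. Where $M$ is
invertible,
\[
\nabla\bar\ell=-(I-\bar\ell\bar\ell^\top)M^{-\top}B_{\bar\ell},
\qquad\text{so}\qquad
\|\nabla\bar\ell\|_*\le\|M^{-1}\|_F\|B_{\bar\ell}\|_F\le\epsilon/r .
\]
The derivative of $\kappa$ in a unit direction $v$ is at most
$\|M^{-1}\Gamma(v)M^{-1}\|_F\le\epsilon\kappa^2$. Hence $|\nabla r|\le\epsilon$.

Let $F=\psi(r)\bar\ell$, with $F=0$ where $M$ is singular. This field is continuous,
and off the zero set of a nonzero polynomial it is locally Lipschitz with
$\|\nabla F\|_*\le2\epsilon\chi(r)$. It is therefore Lipschitz on $\RR^p$. For Lipschitz
fields, the second-order Stein identity \citep{Stein,BZ} states that
\[
\E(U^\top F-\operatorname{div}F)^2=\E|F|^2+\E\tr\{(\nabla F)^2\}.
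\]
Both $(\operatorname{div}F)^2$ and $\tr\{(\nabla F)^2\}$ are at most
$4\epsilon^2\chi(r)^2$. Since $U^\top F=\psi(r)D$, the claim follows on averaging
over $W$.

(ii) Let $Y$ be Gaussian with any mean and with covariance eigenvalues $\lambda_j$,
where $\sum_j\lambda_j\ge1$. Then
\[
\PP(|Y|\le\eta)\le\sqrt e\,\E e^{-|Y|^2/(2\eta^2)}
\le\sqrt e\prod_j(1+\lambda_j/\eta^2)^{-1/2}\le\sqrt e\,\eta .
\]
Given $M$, the vector $d=M^{-1}U$ is Gaussian. By \eqref{norm1}, its covariance has
trace at least $(1-R^2)\kappa^2$.
\end{proof}

\begin{lemma}\label{lemH}
Let $z_1,z_2$ be independent standard normal variables, let $\beta\ge0$, and put
$\varrho=\{(1+\beta z_2)^2+\beta^2z_1^2\}^{1/2}$. For all $m_0,m_1\ge0$ and either
sign,
\[
\PP(\pm z_1>m_0+m_1\varrho)\le\Pb(m_0+m_1).
\]
\end{lemma}

\begin{proof}
By symmetry take the plus sign. If $m_1\beta\ge1$, the event is empty. Otherwise choose
$\varphi\in[0,\pi/2)$ with $\sin\varphi=m_1\beta$. Since
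$\varrho\ge(1+\beta z_2)\cos\varphi+\beta z_1\sin\varphi$, the event implies
\[
z_1\cos\varphi-z_2\sin\varphi>m_1+m_0/\cos\varphi .
\]
The left side is standard normal.
\end{proof}

\begin{lemma}\label{lemM}
Modify Assumption~\ref{aG} by giving $U$ a mean $\mu$. If the covariance is admissible
at level $\alpha$, then
$\PP(|\ts|>c_\alpha)\le\alpha+|\Lambda^{-1/2}\mu|/\sqrt{2\pi}$.
\end{lemma}

\begin{proof}
Take $\Lambda=I$ and write $M=W+\Gamma(U)$ with $W$ independent of $U$, absorbing
$-\Gamma(\mu)$ into the mean of $W$. Replacing the law of $U$ by $N(0,I)$ changes any
probability by at most $|\mu|/\sqrt{2\pi}$. The result is a model satisfying
Assumption~\ref{aG} with the same covariance and another $\Pi$. Apply
Theorem~\ref{thm1}(i) or~\ref{thm2}(i), whose proofs do not use this lemma.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec3}}
\begin{proof}[Proof of Theorem~\ref{thm1}]
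(i) Let $c=c_\alpha$, $\epsilon\le1/4$, $K=\epsilon^{-3/4}>2$ and
$\omega=\E\min\{k^2,1\}$. We bound every error term by a multiple of
$\sqrt\epsilon\,\omega$.

First we compare $k$ and $\kappa$. We have $\kappa\le2k$ unless
$\|W^{-1}\Gamma(U)\|_F>1/2$. By \eqref{norm2}, this exception has conditional
probability at most $4\epsilon^2k^2$. Hence
\begin{equation}\label{cmp1}
\E\min\{\kappa^2,1\}\le8\omega .
\end{equation}
If $k>K$, put $A=(K/k)W^{-1}$. Then
\[
K=\|A\|_F\le\|AM\|_{\op}\,\kappa\le(1+\|A\Gamma(U)\|_F)\,\kappa ,
\]
so \eqref{norm2} gives
\begin{equation}\label{cmp2}
\PP(k>K,\ \kappa<K/2)\le\epsilon^2K^2\,\PP(k>K)\le\sqrt\epsilon\,\omega .
\end{equation}

On $\{k\le K\}$ we have $\epsilon^2k^2\le\sqrt\epsilon\min\{k^2,1\}$. Since
$\eta_1\le\alpha$, we also have $\alpha\PP(k\le K)\le\alpha-\eta_1\PP(k>K)$.
Lemma~\ref{lemS} therefore yields
\begin{equation}\label{strong}
\PP(|\ts|>c,\ k\le K)\le\alpha-\eta_1\omega+K_1\sqrt\epsilon\,\omega .
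\end{equation}

It remains to treat $\{\kappa\ge K/2\}$. Apply Lemma~\ref{lemW}(i) with
$\chi(r)=(1+K^2r^2/4)^{-1}$ and $\psi(r)=r\chi(r)$. We have $\psi^2\le4\chi/K^2$ and
$\chi(r)\le\min\{\kappa^2,1\}$. With \eqref{cmp1}, this gives
$\E[\psi(r)^2D^2]\le128\,\epsilon^{3/2}\omega$.

By \eqref{sdec} and \eqref{norm1}, $|\ts|\le|D|/|d|$. Rejection thus requires
$|D|>c\sqrt\epsilon\,\kappa$ or $|d|\le\sqrt\epsilon\,\kappa$. On $\{\kappa\ge K/2\}$ we
have $\psi(r)\ge1/(2\kappa)$, and $\PP(\kappa\ge K/2)\le8\omega$. Markov's inequality
and Lemma~\ref{lemW}(ii) give
\begin{equation}\label{weak}
\PP(|\ts|>c,\ \kappa\ge K/2)\le(512c^{-2}+16)\sqrt\epsilon\,\omega .
\end{equation}
Adding \eqref{cmp2}--\eqref{weak},
\[
\PP(|\ts|>c)\le\alpha-\big\{\eta_1-(K_1+512c^{-2}+17)\sqrt\epsilon\big\}\,\omega .
\]
This is at most $\alpha-\eta_1\omega/2$ once $\epsilon$ is below a constant depending
only on $\alpha$. In the original coordinates,
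$\kappa^2=(1-R^2)\|\Sigma^{1/2}M^{-1}\Lambda^{1/2}\|_F^2$. So \eqref{main} follows from
\eqref{cmp1}.

(ii) Take $\psi(r)=\min\{r,1\}$ and $\chi=1$ in Lemma~\ref{lemW}(i) to obtain
$\E[\psi(r)^2D^2]\le16/(1-R^2)$. By \eqref{sdec} and \eqref{norm1},
\[
\se^2(\ell,d)/|\ell|^2\ge(1-\epsilon|d|)_+^2+|d|^2\ge\max\{1-R^2,|d|^2\}.
\]
For $\eta\le1$, Lemma~\ref{lemW}(ii) shows that
$\se(\ell,d)/|\ell|\ge\eta\sqrt{1-R^2}/\psi(r)$ outside an event of probability at most
$\sqrt e\,\eta$. Hence
\[
\PP(|\ts|>c)\le16\{(1-R^2)c\eta\}^{-2}+\sqrt e\,\eta ,
\]
which is trivially true for $\eta>1$. Take $\eta=2.7\{(1-R^2)c\}^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\textbf{1. Reduction to two normal variables.}
Here $M=W+U\gamma^\top$. Condition on $W$ and scale $\zeta$ so that
$a_1=W^{-\top}\zeta$ is a unit vector. Write $W^{-\top}\gamma=\beta_1a_1+\beta_2a_2$,
where $a_2\perp a_1$ is a unit vector. Changing the signs of $\zeta$ and $a_2$ if
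necessary, we may assume $\beta_1,\beta_2\ge0$. Put $z_j=a_j^\top U$. If $p=1$, take
$\beta_2=0$ and let $z_2$ be an independent standard normal variable. Define
\[
s=1+\beta_1z_1+\beta_2z_2,\qquad
\varrho=\{(1+\beta_2z_2)^2+\beta_2^2z_1^2\}^{1/2}.
\]
The Sherman--Morrison formula gives
\[
\zeta^\top d=z_1/s,\qquad \gamma^\top d=(s-1)/s,\qquad
s\ell=(1+\beta_2z_2)a_1-\beta_2z_1a_2 .
\]
Thus $|D|=|z_1|/\varrho$, and Lemma~\ref{lemH} with $m_0=0$ proves the first bound
in (ii).

The correlation bound in Assumption~\ref{aP} says that
$\Var(a^\top Wh)\ge(R^{-2}-1)|a|^2(\gamma^\top h)^2$. By \eqref{sdec},
\begin{equation}\label{tb}
|\ts|\le\frac{|z_1|}{\varrho}\,
\frac{|s|}{\{1+(R^{-2}-1)(s-1)^2\}^{1/2}}\le\frac{|D|}{\sqrt{1-R^2}} .
\end{equation}
This completes the proof of (ii).

For (i), put $c=c_{0.05}=1.95996\ldots$ and
\[
H(s)=\{1+3(s-1)^2\}^{1/2},\qquad x=c\beta_1,\qquad w=z_1/c,\qquad q=|w|/\varrho .
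\]
By \eqref{tb}, rejection implies the event
\begin{equation}\label{rej}
|w|\,|s|>\varrho H(s).
\end{equation}
We use repeatedly that $|s-xw|\le\varrho$ and that $H(s)\ge\sqrt3\,|s|/2$. For $s<0$ we
also use $H(s)>2$ and $H(s)>\sqrt3(1+|s|)$. If $x=0$, then \eqref{rej} implies $|w|>1$
and we are done. So let $x>0$.

\medskip\noindent\textbf{2. The part of \eqref{rej} with $w<0<s$.}
Here $\varrho\ge s+x|w|$, so $1/|w|<1/H(s)-x/s$. For $s\le1$ the right side is at most
$1-x$. For $s=1+\xi>1$, the inequality $(1+\xi)^4\le(1+2\xi)^2(1+3\xi^2)$ gives
$1/H(s)\le1-(\xi/s)^2$. The right side is then at most $1-x+x\xi/s-(\xi/s)^2$. In both
cases
\begin{equation}\label{low}
1/|w|<1/H(s)-x/s\le(1-x/2)^2 .
\end{equation}

\medskip\noindent\textbf{3. The case $x>0.27$.}
The middle term of \eqref{low} decreases in $x$, so the part with $w<0<s$ has
$|w|>0.865^{-2}$. The part with $w>0$ has $q>\sqrt3/2$. The part with $w<0$ and $s<0$
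has $q>\sqrt3$. By Lemma~\ref{lemH}, the probability of \eqref{rej} is at most
\[
\Pb(2.619)+\Pb(1.697)+\Pb(3.394)<0.0045+0.0449+0.0004<0.05 .
\]
From now on $0<x\le0.27$. Put $w_-=(1-x/2)^{-2}<1.34$.

\medskip\noindent\textbf{4. The part of \eqref{rej} with $w>0$ and $s\ge0.6$.}
For $s>0$ let
\[
g(s)=H(s)/s,\qquad J(s)=H(s)-sH'(s)=(4-3s)/H(s).
\]
Then $g'=-J/s^2$. The map $\xi\mapsto\xi/g(1+\xi)$ increases on $[0,1/3]$ and exceeds
$0.27$ at $\xi=0.24$. So $x=\xi/g(1+\xi)$ for a unique $\xi\in(0,0.24)$. Put $s_*=1+\xi$
and $w_+=g(s_*)<1$. With $H$, $H'$ and $J$ evaluated at $s_*$, define the positive
numbers
\[
m_0=\frac{J}{1+x(H+J)/s_*},\qquad \nu=xm_0,\qquad m_1=H'+\frac{\nu J}{s_*^2}.
\]
By construction, $m_0+m_1s$ is the tangent at $s_*$ to $G(s)=H(s)-\nu g(s)$. Evaluating
it at $s_*$ and using $1+xw_+=s_*$ gives $m_0+m_1=w_+$. Also
$\nu\le xJ/s_*=\xi(1-3\xi)/H^2\le1/12$.

The function $G$ is convex on $[0.6,\infty)$. Indeed,
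$G''=3(1-\nu/s)/H^3-2\nu J/s^3$, which is nonnegative if
\[
18s^2(s-1/12)\ge(4-3s)(3s^2-6s+4).
\]
At $s=0.6$ the two sides are $3.348$ and $3.256$. For $s\ge0.6$ the left side increases
and the right side decreases. Hence $G(s)\ge m_0+m_1s$ for $s\ge0.6$. With $g=g(s)$,
this reads
\[
s(g-m_1)\ge m_0(1+xg)>0 .
\]
Now use the identity
\[
(1+xg)(w-m_1\varrho)=(1+xm_1)(w-g\varrho)+(g-m_1)(\varrho+xw).
\]
By \eqref{rej}, $w>g\varrho$, and $\varrho+xw\ge s$. Therefore
\begin{equation}\label{up}
w>m_0+m_1\varrho .
\end{equation}
By Lemma~\ref{lemH}, the event \eqref{up} has probability at most $\Pb(cw_+)$.

\medskip\noindent\textbf{5. The remainder.}
Consider a point of \eqref{rej} at which neither \eqref{up} nor $w<-w_-$ holds. We show
that
\begin{equation}\label{rem}
q>\max\{2,\,0.2/x\}.
\end{equation}
Since $|s|\le\varrho(1+xq)$, \eqref{rej} gives $|w|(1+xq)>H(s)$.

Suppose that $w>0$. Then $s<0.6$ by Step~4, so $q>H(s)/|s|>1$ and $\varrho<w$. As
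$w\le m_0+m_1\varrho\le\max\{1,\varrho\}$, we get $w\le1$. Hence $xq>H(s)-1>0.2$. If
$s>0$, then $q>H(0.6)/0.6>2$. If $s<0$, then $xq>1$, and again $q>2$.

Suppose that $w<0$. Then $s<0$ by Step~2, and $|w|<1.34$. Hence $xq>2/1.34-1>0.2$.
Since $q>\sqrt3$, we have $|s|\le|w|(1/q+x)<2$, and so $q>\sqrt3(1+1/|s|)>2$.

This proves \eqref{rem}. We have $2\Pb(2c)<10^{-4}$, and $\tau^2\Pb(\tau)$ decreases
for $\tau\ge\sqrt2$. By Lemma~\ref{lemH}, the event \eqref{rem} therefore has
probability at most $0.01\min\{x,0.1\}^2$. It remains to prove that
\begin{equation}\label{scalar}
f(x):=\Pb(cw_+)+\Pb(cw_-)\le0.05-0.01\min\{x,0.1\}^2 .
\end{equation}

\medskip\noindent\textbf{6. Proof of \eqref{scalar}.}
We have $f(0+)=0.05$. Differentiating in $x$,
\[
w_-'=(1-x/2)^{-3},\qquad
-w_+'=\frac{(1-3\xi)(1+3\xi^2)}{(1+\xi)^2(1+2\xi+3\xi^3)} .
\]
Thus $-f'(x)=c\phi(cw_-)w_-'(1-e^{-\Delta})$, where
\[
\Delta=\log w_-'-\log(-w_+')-\tfrac12c^2(w_-^2-w_+^2).
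\]
The bounds $y-y^2/2\le\log(1+y)\le y$ and $-\log(1-y)\ge y+y^2/2+y^3/3$ give
\[
\log w_-'\ge1.5x+0.375x^2,\qquad
-\log(-w_+')\ge7\xi-1.5\xi^2+9\xi^3\ge6.93\,\xi .
\]
Next, $1-w_+^2=2\xi(1-\xi)/(1+\xi)^2$ and $w_-^2\le1+2x+3.4x^2$. The last bound need
only be checked at $x=0.27$, because the power series of $w_-^2$ has positive
coefficients. Using $c^2/2<1.921$ and $x\le2\xi/\sqrt3<1.155\,\xi$, we obtain
\[
\frac\Delta\xi\ge4.224-8.22\,\xi-3.842\,\frac{1-\xi}{(1+\xi)^2}.
\]
The right side is concave on $[0,0.24]$ and exceeds $0.35$ at both endpoints. Hence
$\Delta\ge0.35\,\xi\ge0.3x$, and $f$ decreases on $(0,0.27]$.

For $x\le0.1$ we have $cw_-<2.172$, $c\phi(cw_-)>0.073$ and $1-e^{-\Delta}\ge0.29x$.
So $-f'(x)\ge0.02x$ on this range. Integration gives \eqref{scalar}. Averaging over $W$
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
We use a second-order expansion of the Wald statistic, in the manner of \citet{PhP}.
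Take $\Lambda=I$, $|a|=1$ and $c=c_\alpha$. For a nonsingular matrix $L$ and $\tau>0$,
let $\Pi=(\tau L)^{-1}$ and $\zeta=\Pi^\top a$. Write $(U,V)$ as a linear function of a
standard Gaussian vector $(z,v)$ with $z=a^\top U$. Then
\[
\zeta^\top d=\Psi(z,v):=a^\top(I+\tau VL)^{-1}U,\qquad \ts=\Psi/|\nabla\Psi| .
\]
This formula also makes sense for singular $L$, and it is almost surely continuous at
each $L$. By Fatou's lemma, over-rejection at a singular $L$ persists at nearby
nonsingular ones. We may therefore choose
\[
L=\Sigma_a^{-1}B_aP,\qquad P=I-aa^\top .
\]

Since $La=0$, the vector $LU$ does not depend on $z$. Hence
$\Psi=z+\tau\Psi_2+\tau^2\Psi_3+O(\tau^3)$, where
\[
\Psi_2=-a^\top VLU=z\,b^\top v+\tfrac12v^\top Av,\qquad
\Psi_3=z^2k_1(v)+zk_2(v)+k_3(v).
\]
Here $A$ is symmetric and $k_j$ is a homogeneous polynomial of degree $j$. Dividing by
$|\nabla\Psi|$ eliminates $k_2$:
\[
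\ts=z+\tfrac\tau2v^\top Av+
\tau^2\big\{\Xi(z,v)-\tfrac z2|zb+Av|^2\big\}+O(\tau^3),
\]
where $\Xi=k_3-z^2k_1-\frac12(b^\top v)(v^\top Av)$ is odd in $v$.

The dimension is fixed. On $\{|z|,|v|\le\log(1/\tau)\}$, the remainders are uniform up
to a power of $\log(1/\tau)$, and $\ts$ increases in $z$ for small $\tau$. The
complement of this set has probability $o(\tau^2)$. Solve $\ts=\pm c$ for $z$, expand
the normal distribution function at the two roots, and average over $v$. Odd terms
vanish, and we obtain
\begin{align*}
\PP(|\ts|>c)-\alpha
&=\tau^2c\phi(c)\big\{\tfrac14\E(v^\top Av)^2-\|A\|_F^2-c^2|b|^2\big\}+o(\tau^2)\\
&=\tau^2c\phi(c)\big\{(\E\Psi_2)^2-\Var\Psi_2-(c^2-1)|b|^2\big\}+o(\tau^2).
\end{align*}

Let $S=B_a^\top\Sigma_a^{-1}B_a$. Then $0\preceq S\preceq I$ and $\tr S=\pi(a)$, so
$\pi_0:=\tr(SP)\ge\pi(a)-1$. Gaussian moment formulas give
\[
\E\Psi_2=-\pi_0,\qquad
\Var\Psi_2=\pi_0+\|PSP\|_F^2\le2\pi_0,\qquad
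|b|^2=a^\top S^2a-(a^\top Sa)^2\le\tfrac14 .
\]
The expression in braces is at least $\pi_0^2-2\pi_0-c^2/4$, which is positive by
hypothesis. Choose $\tau$ small.
\end{proof}

\subsection{Proofs of the results in Sections~\ref{sec4} and~\ref{sec5}}
\begin{proof}[Proof of Theorem~\ref{thm4}]
Let $\ts$ be computed with $\Omega$. By Assumption~\ref{aF}(ii) and $c>c_\alpha$,
\[
\PP(|\widehat\ts|>c)\le\PP(|\ts|>c_\alpha)+o(1).
\]
By Cramer's rule, $(\det M)^4\{(\zeta^\top d)^2-c_\alpha^2\se^2(\ell,d)\}$ is a
polynomial $P(G_T)$ of degree at most $4p$ in $n=p+p^2$ variables. Rejection implies
$P(G_T)>0$, so we may assume $P\not\equiv0$. Lemma~\ref{lemM} and
Assumption~\ref{aF}(iii) give $\PP\{P(G)>0\}\le\alpha+o(1)$.

If $P(G_T)>0\ge P(G)$, then $G$ lies within distance $|G_T-G|$ of the zero set of $P$.
We use the following tube bound (\citealp{BL}, extending \citealp{Lotz}). There is an
absolute constant $C$ such that a uniform point of a ball of radius $\sigma$ in $\RR^n$
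lies within distance $\eta$ of the zero set of a nonzero polynomial of degree at most
$m$ with probability at most $Cnm\eta/\sigma$.

The law of $G$ is a mixture of uniform laws on centered balls with
$\sigma^2\sim\chi^2_{n+2}$, and $\E\sigma^{-1}\le n^{-1/2}$. So $G$ lies within distance
$\eta$ of the zero set of $P$ with probability $O(p^2\eta)$, whatever the coefficients
of $P$. Assumption~\ref{aF}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm5}]
We have $d=(M+\lambda I)^{-1}(U-\lambda\theta)$. Let $\ts_p$ be the ratio
\eqref{tratio} formed on the range of $P_p$ from $P_p(U-\lambda\theta)$,
$P_p(M+\lambda I)P_p$ and $P_p\zeta$. The standardized mean of $P_p(U-\lambda\theta)$
has norm at most
$\lambda\sup_{a\ne0}\langle a,\theta\rangle/\langle a,\Lambda a\rangle^{1/2}$. By
Lemma~\ref{lemM}, each $\ts_p$ satisfies the stated bound.

Since $M$ is compact, $P_pMP_p\to M$ in operator norm, and $\se$ is continuous on
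$\HH\times\HH$. Hence $\ts_p\to\ts_\lambda$ whenever $M+\lambda I$ is invertible and
$\se(\ell,d)>0$. Otherwise $\ts_\lambda=0$ by convention. Fatou's lemma gives the
result.
\end{proof}

\end{document}
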